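# Entropy of the Barron Estimator in ∞-Alphabets: Counterexamples and Sharp Consistency Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva (2017) proposed estimating Shannon entropy on a countable alphabet by the entropy of the Barron–Györfi–van der Meulen histogram. The construction uses a reference distribution $v$ of finite entropy and a partition into as many cells of $v$-mass at least $h_n$ as possible. We determine how far the consistency theorem for this estimator extends.

For targets of finite entropy and finite I-divergence from $v$, strong consistency for all $h_n\to0$ and all such partitions is equivalent to an explicit tail condition on $v$. Without it the estimate can tend to infinity almost surely, so the theorem is false for this class.

For targets with bounded density with respect to $v$, we give a series test for strong consistency under all such partitions. It is sufficient for every $v$, and necessary when $v$ is regularly varying and $h_n$ decays at most polynomially. If $\log(1/v)$ has a finite $q$-th moment, the test is passed when $h_n\gtrsim(\log n)/n$ for $q=1$, when $h_n\gtrsim n^{-q}$ for $1<q<2$, and always for $q\ge2$. Both thresholds are sharp over these moment classes, among nonincreasing sequences of at most polynomial decay. We also construct references for which no choice among the permitted partitions restores consistency.

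## 1. Introduction

On a countably infinite alphabet, a set of arbitrarily small probability can carry arbitrarily much entropy. An accurate estimate of a distribution therefore need not have an accurate entropy (Ho and Yeung, 2009). The empirical measure escapes this difficulty: Antos and Kontoyiannis (2001) proved that its entropy is strongly consistent for every distribution of finite entropy. Later work has given error bounds under moment conditions on the self-information (Cohen et al., 2021), efficiency under quadratic tails (Mesner, 2025), and bias asymptotics under regular variation (Hashino and Tsukuda, 2026). For densities, Devroye and Györfi (2021) characterized the $L_1$ consistency of the nearest-neighbor estimator.

### 1.1 The Barron estimator

The empirical measure gives no mass to unseen symbols, so it is not consistent in direct I-divergence when the support is infinite. Barron, Györfi and van der Meulen (1992) remedy this with a reference distribution $v$. They partition the space into cells of $v$-mass at least $h_n$, spread the empirical mass of each cell according to $v$, and mix the result with a fraction $a_n$ of $v$. Call the outcome $\mu_n^*$. Their condition for consistency in I-divergence is $a_n,h_n\to0$ and $\limsup 1/(na_nh_n)\le1$.

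Silva (2017, Sec. 4) considered $H(\mu_n^*)$ as an entropy estimate, using partitions of maximal cardinality. The theorem stated there assumes $H(v)<\infty$, $a_n,h_n\to0$ and

$$1/(a_nh_n)=o(n^\tau)\quad\text{for some }\tau<1/2.\tag{1}$$

It concludes that $H(\mu)<\infty$ and $H(\mu_n^*)\to H(\mu)$ almost surely whenever $D(\mu\|v)$ is well defined. To our knowledge this is the only earlier consistency result for this entropy estimator.

The proof (Silva, 2017, Sec. 6.3) treats the hypothesis on $\mu$ as equivalent to boundedness of $\log(d\mu/dv)$, which is much stronger than finite divergence. The theorem thus has two readings, and we examine both.

### 1.2 From sufficient to exact conditions

Under the finite-divergence reading the theorem is false, even if $H(\mu)<\infty$ is added as a hypothesis. Theorem 1 identifies exactly the references for which it survives. For these, condition (1) can be dropped altogether.

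Under the bounded-density reading the theorem is true, but (1) is far from necessary. The weight $a_n$ only has to vanish. Theorem 2 replaces (1) by a series test on $v$ and $h_n$, which is exact for regularly varying $v$ and polynomially bounded $h_n$. When the test fails in that setting, the estimator can be inconsistent *even if the data are drawn from $v$ itself*.

Partitions of maximal cardinality are not unique, and the converses of Theorems 1 and 2 select unfavorable ones. Theorem 3 constructs references for which every selection fails.

Section 2 reduces the problem to a single sample average. Sections 3–5 state the results, Section 6 proves them, and Section 7 concludes. Two packing arguments are given in the appendices.

## 2. Preliminaries

Logarithms are natural. Throughout, the reference $v$ has infinite support and finite entropy, and $X_1,X_2,\dots$ are i.i.d. with law $\mu\ll v$ and empirical measure $\hat\mu_n$. We label the alphabet as $\mathbb X=\{1,2,\dots\}$ so that $v(1)\ge v(2)\ge\dots>0$. Put

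$$w(x)=\log\frac1{v(x)},\qquad r(x)=\sum_{y\ge x}v(y),\qquad \bar v(t)=v\{w>t\},\qquad \eta(t)=\sum_{y:\,w(y)>t}v(y)w(y).$$

The *tail entropy* $\eta(t)$ decreases to zero, and $\bar v(t)\le\eta(t)/t$.

Let $\mathbb H(\mathbb X)$ be the set of distributions of finite entropy, $\mathbb H(\mathbb X|v)$ the set with $D(\mu\|v)<\infty$, and $\mathbb B(v)$ the set with $\sup_x\mu(x)/v(x)<\infty$. Since

$$\mathbb E_\mu w=H(\mu)+D(\mu\|v),\tag{2}$$

we have $\mathbb B(v)\subset\mathbb H(\mathbb X)\cap\mathbb H(\mathbb X|v)=\{\mu:\mathbb E_\mu w<\infty\}$.

An *$h$-partition* is a partition of $\mathbb X$ whose cells all have $v$-mass at least $h$. It is *maximal* if no $h$-partition has more cells. Finding one is the bin covering problem of Assmann et al. (1984). At most $y$ cells meet $\{1,\dots,y\}$, so every $h$-partition $\pi$ satisfies

$$|\pi|\le y+\lfloor r(y+1)/h\rfloor\qquad\text{for all }y\ge0.\tag{3}$$

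If $\pi$ is maximal and $A(x)$ is the cell of $x$, then

$$v(x)\ge h\quad\Longrightarrow\quad v(A(x)\setminus\{x\})<h,\tag{4}$$

because otherwise the cell could be split.

A *design* consists of sequences $a_n\to0$ and $h_n\to0$ in $(0,1)$, together with nonrandom maximal $h_n$-partitions $\pi_n$. The associated estimator is

$$\mu_n^*=(1-a_n)\sum_{A\in\pi_n}\hat\mu_n(A)\,v(\cdot|A)+a_nv.$$

A design is *strongly consistent at $\mu$* if $H(\mu_n^*)\to H(\mu)$ almost surely. We call $(h_n)$ *polynomially bounded* if $h_n\ge n^{-\kappa}$ for some $\kappa$ and all large $n$.

### 2.1 The entropy inside the cells

Write $A_n(x)$ for the cell of $x$ in $\pi_n$, and define

$$g_n(x)=H\big(v(\cdot|A_n(x))\big),\qquad T_n=\frac1n\sum_{i=1}^ng_n(X_i).$$

**Proposition 1.** *For every design and every $\mu\in\mathbb H(\mathbb X)$ the following hold.*

*a) There are random variables $\hat H_n\to H(\mu)$ a.s. such that*
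$$(1-a_n)(\hat H_n+T_n)\le H(\mu_n^*)\le \hat H_n+T_n+o(1).$$
*Hence strong consistency at $\mu$ is equivalent to $T_n\to0$ a.s.*

*b) For all $t\ge0$,*
$$g_n(x)\le t+\frac{\eta(t)}{\max\{h_n,v(x)\}},\qquad \mathbb E_v(g_n-t)_+\le\eta(t).\tag{5}$$

*c) $g_n(x)\to0$ for each $x$, and $\mathbb E_vg_n\to0$.*

**Proof.** a) Let $\hat H_n=-\sum_{A\in\pi_n}\hat\mu_n(A)\log\hat\mu_n(A)$. By the chain rule, $\sum_A\hat\mu_n(A)v(\cdot|A)$ has entropy $\hat H_n+T_n$. Concavity gives the lower bound. Mixing with $v$ adds at most $a_nH(v)$ plus the binary entropy of $a_n$, which gives the upper bound.

Next, $\hat H_n\le H(\hat\mu_n)\le n^{-1}\sum_i\log(1/\mu(X_i))\to H(\mu)$ a.s. Conversely, fix $k$. By (4), for large $n$ we have $A_n(x)\subset\{x\}\cup\{y>k\}$ for all $x\le k$. As $k$ is arbitrary, the strong law gives $\hat\mu_n(A_n(x))\to\mu(x)$ a.s. The cells $A_n(1),\dots,A_n(k)$ are eventually distinct, so $\liminf\hat H_n\ge H(\mu)$.

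b) For every cell $A$,
$$H(v(\cdot|A))=\mathbb E_v[w|A]+\log v(A)\le t+\frac1{v(A)}\sum_{y\in A,\ w(y)>t}v(y)w(y).$$
The first bound is immediate. The second follows by summing over the cells with weights $v(A)$.

c) Put $t=\log(1/h_n)$. Once $h_n\le v(x)$, (4) gives $A_n(x)\setminus\{x\}\subset\{w>t\}$. Therefore
$$g_n(x)\le\log\big(1+\bar v(t)/v(x)\big)+\eta(t)/v(x)\to0.$$
Finally, $\mathbb E_vg_n\le\mathbb E_v\min(g_n,s)+\eta(s)$ for every $s$, and the first term vanishes by bounded convergence. ∎

The lower bounds use the following estimate.

**Lemma 1.** *Let $S_1,\dots,S_J$ be disjoint sets with $\mu(S_i)=s_i\le1/2$, and let $1\le k_i\le N$ be integers. The probability that some $S_i$ receives at least $k_i$ of $N$ independent draws from $\mu$ is at least*
$$1-\exp\Big(-\sum_i(Ns_i/k_i)^{k_i}e^{-2Ns_i}\Big).$$

**Proof.** The count $Z_i$ satisfies $\mathbb P(Z_i\ge k_i)\ge\binom N{k_i}s_i^{k_i}(1-s_i)^N\ge(Ns_i/k_i)^{k_i}e^{-2Ns_i}$. The inequality of Mallows (1968) for multinomial counts states that $\mathbb P(Z_i<k_i\text{ for all }i)\le\prod_i\mathbb P(Z_i<k_i)$. ∎

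## 3. Targets of finite I-divergence

The relevant condition compares each atom with the entropy carried by all much smaller atoms:

$$\text{there is }C\text{ such that }\quad\eta(Cw(x))\le C\,v(x)w(x)\quad\text{for all }x.\tag{T}$$

**Theorem 1.**

*i) If (T) holds, every design is strongly consistent at every $\mu\in\mathbb H(\mathbb X)\cap\mathbb H(\mathbb X|v)$.*

*ii) If (T) fails, there is $\mu\in\mathbb H(\mathbb X)\cap\mathbb H(\mathbb X|v)$ with the following property. For any $b_n\to0$ there are $h_n\to0$, with $h_n\ge b_n$ eventually, and maximal $h_n$-partitions such that $H(\mu_n^*)\to\infty$ a.s. for every $a_n\to0$.*

Taking $a_n=b_n=n^{-1/8}$ in ii) gives a counterexample that satisfies (1). Since $b_n$ is arbitrary, no requirement that $h_n$ decrease slowly can repair the statement.

Call $v$ *power dominated* if $\sum_xv(x)^s<\infty$ for some $s<1$. Harremoës (2007) used this notion to obtain continuity of the entropy in reverse I-divergence.

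**Corollary 1.** *If $v$ is power dominated, then $\mathbb H(\mathbb X|v)\subset\mathbb H(\mathbb X)$ and (T) holds. If it is not, then $\mathbb H(\mathbb X|v)\not\subset\mathbb H(\mathbb X)$, and (T) fails provided $\sup_xw(x+1)/w(x)<\infty$.*

Thus, under the finite-divergence reading, the two entropy assertions of Silva's theorem hold together precisely for power dominated references.

## 4. Targets of bounded density

For $\mu\in\mathbb B(v)$, Proposition 1c gives $\mathbb ET_n\to0$, so every design is consistent in probability. Almost sure convergence is more delicate. For $\delta>0$ let

$$u_n(\delta)=\sup\Big\{\eta(t)^{\delta n/t}\ :\ \sqrt n\le t\le\delta n,\ \ \eta(t)>t\,h_n\Big\},\tag{6}$$

with $\sup\emptyset=0$. We call the values of $t$ in (6) *admissible*. The test is

$$\sum_nu_n(\delta)<\infty\qquad\text{for every }\delta>0.\tag{S}$$

**Theorem 2.** *Let $h_n\to0$.*

*i) If (S) holds, every design with these $h_n$ is strongly consistent at every $\mu\in\mathbb B(v)$.*

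*ii) Suppose $x\mapsto v(x)$ is regularly varying, $(h_n)$ is polynomially bounded, and (S) fails. Then there are maximal $h_n$-partitions such that, for $\mu=v$ and every $a_n\to0$,*
$$\limsup_nH(\mu_n^*)>H(v)\quad\text{a.s.}$$

The terms of the series have an informal interpretation. Cells of entropy of order $t$ can be formed when $\eta(t)>th_n$, and they can cover a mass of order $\eta(t)/t$. An error of order $\delta$ occurs if $\delta n/t$ observations fall in them, which has probability roughly $\eta(t)^{\delta n/t}$.

These cells can move from one $n$ to the next, so the probabilities must be summable over all $n$. This is the mechanism of complete convergence, which for sample means is equivalent to a finite second moment (Hsu and Robbins, 1947; Erdős, 1949). The same moment appears below.

Let $\mathcal V_q=\{v:\mathbb E_vw^q<\infty\}$. Put $\theta_1(n)=(\log n)/n$, and $\theta_q(n)=n^{-q}$ for $1<q<2$.

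**Corollary 2.**

*i) If $v\in\mathcal V_2$, every design is strongly consistent on $\mathbb B(v)$.*

*ii) If $v\in\mathcal V_q$ with $1\le q<2$, the same holds for every design with $\liminf h_n/\theta_q(n)>0$.*

*iii) Let $1\le q<2$. If $(h_n)$ is nonincreasing and polynomially bounded and $\liminf h_n/\theta_q(n)=0$, then the conclusion of Theorem 2 ii) holds for some regularly varying $v\in\mathcal V_q$.*

**Example.** Let $v(x)\propto1/(x\log^\beta(x+1))$ with $\beta>2$. By Corollary 1, (T) fails for every such $\beta$. With $h_n=n^{-\tau}$, all designs are strongly consistent on $\mathbb B(v)$ if and only if

$$\beta>1+\min\{\tau,2\}.$$

Indeed, $v\in\mathcal V_q$ for $q<\beta-1$, so Corollary 2 gives sufficiency. In the opposite case $\eta(t)\asymp t^{2-\beta}$ makes $t=\delta n$ admissible for small $\delta$ and large $n$, and $\sum_nn^{2-\beta}=\infty$.

## 5. References for which every partition fails

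One might hope to avoid these failures by choosing well among the maximal partitions. In general this is impossible.

**Theorem 3.** *Let $h_n\to0$. In each of the following cases there are a reference $v$ of finite entropy and a target $\mu$ such that every design with these $h_n$ satisfies $\limsup_nH(\mu_n^*)=\infty$ a.s.*

*i) The sequence $(h_n)$ is eventually strictly decreasing and polynomially bounded, and $\liminf nh_n/\log n=0$. Here one can take $\mu=v$.*

*ii) $\limsup nh_n>0$. Here, for any prescribed nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, one can arrange that $\mu\in\mathbb H(\mathbb X)\cap\mathbb H(\mathbb X|v)$ and $\mathbb E_v\Phi(d\mu/dv)<\infty$.*

Part ii) applies to every sequence allowed by (1). It shows that, for general references, boundedness of the density cannot be relaxed to any such integrability condition.

Part i) applies to $h_n=\sqrt{\log n}/n$ and $a_n=1/\sqrt{\log n}$, which satisfy the condition of Barron et al. (1992). So entropy estimation does require more than estimation in I-divergence, as Silva suggested. On $\mathbb B(v)$, however, the requirement is only $nh_n\gtrsim\log n$, whereas (1) demands $nh_n\gg\sqrt n$.

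## 6. Proofs of the main results

### 6.1 Theorem 1

i) Taking $t=Cw(x)$ in (5) gives $g_n\le2Cw$. For every $k$,
$$T_n\le\sum_{x\le k}g_n(x)+\frac{2C}n\sum_{i\le n}w(X_i)\mathbf 1\{X_i>k\}.$$
By Proposition 1c and the strong law, $\limsup T_n\le2C\sum_{x>k}\mu(x)w(x)$ a.s. By (2), this tends to zero as $k\to\infty$.

ii) Proposition 2 (Appendix A) supplies distinct atoms $y_k$, numbers $h^{(k)}\to0$, and maximal $h^{(k)}$-partitions $\pi^{(k)}$ in which the cell of $y_k$ has entropy at least $4^kw(y_k)$. Set $\mu(y_k)=c\,2^{-k}/w(y_k)$, where $c$ normalizes. Then $\mathbb E_\mu w<\infty$.

Choose $N_1<N_2<\cdots$ such that $b_n\le h^{(k)}$ for $n\ge N_k$ and
$$\mathbb P\big(\hat\mu_n(y_k)\ge\mu(y_k)/2\text{ for all }n\ge N_k\big)\ge1-2^{-k}.$$
Use $(h^{(k)},\pi^{(k)})$ for $N_k\le n<N_{k+1}$. By Borel–Cantelli, almost surely $T_n\ge c\,2^{k-1}$ throughout this range for all large $k$. Proposition 1a completes the proof. ∎

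### 6.2 Corollary 1

Suppose $Z=\mathbb E_ve^{2sw}<\infty$ for some $s>0$. The Gibbs variational inequality gives $2s\,\mathbb E_\mu w\le D(\mu\|v)+\log Z$, and (2) gives the inclusion. Also $\eta(t)\le\mathbb E_v[we^{s(w-t)}]\le e^{-st}Z/s$. Hence (T) holds with $C=\max\{1/s,\ Z/(sw(1))\}$.

If $v$ is not power dominated, there are $t_k\ge4^k$ with $\bar v(t_k)\ge\exp(-t_k/4^k)$. Let $\mu=\sum_kc_k\,v(\cdot\,|\,w>t_k)$ with $c_k\propto2^k/t_k$. By convexity $D(\mu\|v)\le\sum_kc_kt_k/4^k<\infty$, while $\mathbb E_\mu w\ge\sum_kc_kt_k=\infty$. So $H(\mu)=\infty$.

Finally, suppose (T) holds and $w(x+1)\le Kw(x)$ for all $x$. For $Cw(x)\le t<Cw(x+1)$,
$$\bar v(t)\le\frac{\eta(Cw(x))}{Cw(x)}\le v(x)\le e^{-t/(CK)}.$$
Thus $v$ is power dominated. ∎

### 6.3 Theorem 2

#### 6.3.1 Sufficiency

Let $\mu\le Mv$, fix $\delta>0$, and take $n$ large. Put
$$u_n'=\max\{u_n(\delta),n^{-2}\},\qquad\lambda=\frac{\log(1/u_n')}{\delta n},\qquad Y=\min\{g_n,2\delta n\},\qquad e_n=\mathbb E_vg_n.$$
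Then $\sum u_n'<\infty$, $\lambda>0$ and $e_n\to0$.

*Truncation.* If $\eta(\delta n)\le\delta nh_n$, then $g_n\le2\delta n$ by (5). Otherwise $t=\delta n$ is admissible, and (5) with Markov's inequality gives
$$\mathbb P\big(g_n(X_i)>2\delta n\text{ for some }i\le n\big)\le M\eta(\delta n)/\delta\le Mu_n'/\delta.\tag{7}$$
So the final bound in (7) holds in both cases.

*An exponential tail.* We claim that $\mathbb E_v(Y-2t)_+\le e^{-\lambda t}$ for all $t\ge0$.

- If $t>\delta n$ or $\eta(t)\le th_n$, then $Y\le2t$ and the left side is zero.
- If $t<\sqrt n$, then $\lambda t\le1$, and the left side is at most $e_n\le1/e$.
- Otherwise $t$ is admissible, and the left side is at most $\eta(t)\le(u_n')^{t/(\delta n)}=e^{-\lambda t}$.

Let $\rho=\lambda/8$. Taking the geometric mean of this bound and the bound $e_n$ gives $\mathbb E_v(Y-s)_+\le\sqrt{e_n}\,e^{-2\rho s}$. By Taylor's formula,
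$$e^{\rho Y}=1+\rho Y+\rho^2\int_0^\infty e^{\rho s}(Y-s)_+\,ds.$$
Hence $\mathbb E_\mu e^{\rho Y}\le1+M\rho(e_n+\sqrt{e_n})\le e^{\rho\delta}$ for large $n$, and
$$\mathbb P\Big(\frac1n\sum_iY(X_i)>9\delta\Big)\le e^{-8\rho\delta n}=u_n'.$$

Together with (7) and Borel–Cantelli, this gives $\limsup T_n\le9\delta$ a.s. Since $\delta$ is arbitrary, part i) follows.

#### 6.3.2 Necessity

We show in Section 6.4, without using this subsection, that (S) holds whenever $v\in\mathcal V_2$. So $v$ is not power dominated, and its index of regular variation must be $-1$. By Karamata's theorem (Bingham et al., 1987, Prop. 1.5.9b), $r$ is slowly varying and $xv(x)=o(r(x))$. In particular,

$$r(x)=x^{-o(1)},\qquad r(x)/(xv(x))\to\infty.\tag{8}$$

Let $\sum u_n(\delta)=\infty$. For $\delta'<\delta$ and large $n$, replacing $t$ by $\min\{t,\delta'n\}$ shows that $u_n(\delta')\ge u_n(\delta)$. We may therefore assume $\delta\le1/48$.

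*Choice of levels.* Let $I$ be the set of sufficiently large $n$ with $u_n(\delta)>2n^{-2}$. The series still diverges over $I$. For $n\in I$ choose an admissible $t_n$ such that $\eta_n=\eta(t_n)$ satisfies $\eta_n^{\delta n/t_n}\ge u_n(\delta)/2>n^{-2}$. Since $\eta_n\to0$, we have $\delta n/t_n\le2\log n$. Define
$$p_n=\eta_n/t_n>h_n,\qquad k_n=\max\{1,\lfloor\delta n/(4t_n)\rfloor\},\qquad z_n=\eta_n^{k_n}.$$
Then
$$\frac{\delta n}{8t_n}\le k_n\le\frac{\delta n}{t_n},\qquad\sum_{n\in I}z_n=\infty,\qquad p_n\le n^{-1/3}z_n.\tag{9}$$
To check the last inequality, note that if $k_n=1$ then $p_n=z_n/t_n\le z_n/\sqrt n$. If $k_n>1$, then $z_n\ge n^{-1/2}$ and $p_n\le1/t_n\le2\log n/(\delta n)$.

*Choice of partitions.* Let $N$ be a large power of two, and let $\Sigma_N$ be the sum of $z_n$ over $I\cap(N,2N]$. Select $I_N\subset I\cap(N,2N]$ with
$$\min\{1,\Sigma_N\}\le\sum_{n\in I_N}z_n\le2.$$
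By (9), $\sum_{n\in I_N}p_n\le2N^{-1/3}$.

Consider the atoms $x\ge6(2N)^\kappa$ with $x\equiv2\pmod4$. Each has mass at most $1/x\le h_n/6$ for all $n\in I_N$. By (8) and monotonicity, their total mass is $N^{-o(1)}$. We can thus form from them disjoint finite sets $S_n$, $n\in I_N$, with $p_n/6\le v(S_n)\le p_n/3$.

By Proposition 3 (Appendix B), there is a maximal $h_n$-partition with $g_n\ge t_n/36$ on $S_n$. Use it at time $n$. At all other times use any maximal partition.

*The error recurs.* Let $E_N$ be the event that some $S_n$, $n\in I_N$, receives at least $k_n$ of the observations $X_i$ with $N/2<i\le N$. Put $N'=N/2\in[n/4,n/2]$ and $s=v(S_n)$. By (9), for large $N$,
$$\frac{N's}{k_n}\ge\frac{\eta_n}{24\delta}\ge2\eta_n,\qquad 2N's\le\frac{8k_n\eta_n}{3\delta}\le k_n\log2.$$
Lemma 1 gives $\mathbb P(E_N)\ge1-\exp(-\min\{1,\Sigma_N\})$.

These probabilities have an infinite sum, and the events $E_N$ are independent. So infinitely many of them occur a.s. On $E_N$, some $n>N$ has $T_n\ge k_nt_n/(36n)\ge\delta/288$. Proposition 1a completes the proof. ∎

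### 6.4 Corollary 2

For i) and ii) we verify (S). Let $n$ be large and $t$ admissible.

If $q=1$, then $\delta n/t>\delta nh_n/\eta(\sqrt n)\ge2\log n$ and $\eta(t)\le1/e$. So $u_n(\delta)\le n^{-2}$.

If $q>1$, then $\eta(t)=o(t^{1-q})$, so $\eta(t)\le n^{-(q-1)/2}$. In case ii), admissibility gives $t^q=o(1/h_n)=o(n^q)$. Hence $\delta n/t\to\infty$ uniformly over admissible $t$, and again $u_n(\delta)\le n^{-2}$.

In case i), treating $t\le\delta n/4$ and $t>\delta n/4$ separately gives $u_n(\delta)\le n^{-2}+\eta(\delta n/4)$. This is summable because $\int_0^\infty\eta(t)\,dt=\mathbb E_vw^2$.

For iii), let $W_j=2N_j$ with integers $N_{j+1}\ge2N_j$ to be chosen, and set
$$v(x)=c\sum_{j\ge1}2^{-j}W_j^{-1-q}\,x^{-1-1/W_j}.$$
The normalizing constant satisfies $c\ge1$, because $\sum_xx^{-1-1/W}\le W+1$. For each $J$, the terms with $j<J$ are negligible as $x\to\infty$, so $xv(x)$ is slowly varying. Hence $\log x\le w(x)\le2\log x+O(1)$. Since $\sum_xx^{-1-1/W}\log^qx=O(W^{1+q})$, we have $v\in\mathcal V_q$.

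With $\epsilon_j=2^{-j-2}$, comparison with an integral gives
$$\eta(t)\ge W_j\,v\{x>e^{W_j}\}\ge\epsilon_jW_j^{1-q}\qquad(t\le W_j).$$
Choose $N_j$ along a subsequence on which $h_N/\theta_q(N)\to0$, large in terms of $j$. Consider $n\in(N_j,2N_j]$, where $h_n\le h_{N_j}$.

- If $q>1$, then $t=n$ is admissible for $\delta=1$. So $u_n(1)\ge\epsilon_j(2N_j)^{1-q}\ge1/N_j$.
- If $q=1$, take $t=n\log(1/\epsilon_j)/\log N_j$. Then $\sqrt n\le t\le n$ and $th_n<\epsilon_j$. So $u_n(1)\ge\epsilon_j^{n/t}=1/N_j$.

Each block contributes at least one to $\sum u_n(1)$, and Theorem 2 ii) applies. ∎

### 6.5 Theorem 3

#### 6.5.1 Construction of the reference

We create the atoms in stages and sort them afterwards. Stage $j$ starts with finitely many atoms and an unassigned mass $\sigma_{j-1}$, where $\sigma_0=1$. It uses a large integer $N$, an even integer $K\ge2$, and times $N\le n_1<\dots<n_J\le2N$ with
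$$1.1h\ge h_{n_1}>\dots>h_{n_J}=h.$$
These are specified in Section 6.5.3, where $JKh\log(2/h)$ can be made arbitrarily small by taking $N$ large.

Choose $d>0$ smaller than $h/4$ and than every gap $h_{n_i}-h_{n_{i+1}}$. Choose also a multiple $Q$ of $K$, in such a way that
$$d\log(1/d)\le2^{-j}\le d\log Q\le2^{1-j}.$$
This is possible for all small $d$. Put $\sigma_j=d/Q$, and create:

- groups $G_1,\dots,G_J$, where $G_i$ has $K$ atoms of mass $h_{n_i}-d/K$;
- $Q-1$ *fine* atoms of mass $\sigma_j$;
- one *filler* atom, whose mass leaves exactly $\sigma_j$ unassigned.

Take $N$ beyond the times of the previous stage. Take it also so large that the filler has mass at least $\sigma_{j-1}/2$, the filler and all earlier atoms have mass above $1.1h$, and the groups contribute at most $2^{-j}$ to the entropy.

Then $\sigma_j\le2^{-j}$, so the masses sum to one and the fillers have finite total entropy. The fine atoms of stage $j$ contribute at most $d\log(Q/d)\le3\cdot2^{-j}$. Hence $H(v)<\infty$.

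#### 6.5.2 What maximality forces

Let $R$ consist of the fine atoms of stage $j$ and all atoms of later stages. It has mass $d$, its atoms have mass at most $\sigma_j$, and it can be split into $K$ parts of equal mass.

Fix the time $n_i$. The earlier atoms, the filler, and the atoms of $G_1,\dots,G_{i-1}$ have mass at least $h_{n_i}$. Call them *large*, and let $B$ be their number.

By the choice of $d$, a cell with no large atom is of one of two kinds. Either it contains at least two atoms of $G_i\cup\dots\cup G_J$, or it consists of one atom of $G_i$ and a part of $R$ of mass at least $d/K$. If $s\le K$ cells are of the second kind, the number of cells is at most
$$B+s+\tfrac12\big((J-i+1)K-s\big).$$

This bound is strictly increasing in $s$. It is attained for $s=K$ by sharing $R$ equally among the atoms of $G_i$ and pairing the remaining group atoms. So in every maximal partition, each $x\in G_i$ lies in a cell of mass $h_{n_i}$ containing exactly mass $d/K$ from $R$. Consequently
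$$g_{n_i}(x)\ge\frac{d}{Kh_{n_i}}\log\frac{h_{n_i}}{\sigma_j}\ge\frac{d\log Q}{2Kh}\ge\frac{2^{-j-1}}{Kh}.$$

Let $F_j$ be the event that some group of stage $j$ receives at least $4^jNKh$ of $X_1,\dots,X_N$. On $F_j$ we have $T_{n_i}\ge2^{j-2}$ for some $i$, whatever the design. By Borel–Cantelli and Proposition 1a, it remains to arrange that $\sum_j\mathbb P(F_j^c)<\infty$.

#### 6.5.3 Choice of parameters

i) Fix a small $\gamma>0$ depending only on $j$, and take a large $N$ with $Nh_N\le\gamma\log N$. The values $h_N,\dots,h_{2N}$ lie in $O(\log N)$ intervals of ratio $1.1$. So we can find $J=\lfloor\sqrt N\rfloor$ times as required.

Let $K$ be the least even integer with $NKh\ge\gamma\log N$. Then $NKh\le3\gamma\log N$, and $JKh\log(2/h)=O(N^{-1/2}\log^2N)$.

Each group has mass $s\in[Kh/2,\,1.1Kh]$. Put $k=\lceil4^jNKh\rceil\le6\cdot4^j\gamma\log N$. For $\gamma$ small enough,
$$(Ns/k)^ke^{-2Ns}\ge4^{-(j+1)k}N^{-7\gamma}\ge N^{-1/4}.$$
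With $\mu=v$, Lemma 1 gives $\mathbb P(F_j^c)\le\exp(-JN^{-1/4})\le2^{-j}$ for large $N$.

ii) Fix $c>0$ with $nh_n\ge c$ infinitely often. Take $J=1$, $K=2$ and $n_1=N$, where $Nh_N\ge c$ and $h=h_N$ is so small that
$$2h\big(4^{j+2}\log(2/h)+\Phi(4^{j+2})\big)\le2^{-j}.$$
Let $f=4^{j+2}$ on the group of stage $j$, and $f=1$ outside the groups. Put $\mu=fv/Z$, where $Z=\mathbb E_vf\in[1,2]$. The displayed bound gives $\mathbb E_\mu w<\infty$ and $\mathbb E_v\Phi(d\mu/dv)<\infty$.

The count of the group among $X_1,\dots,X_N$ is binomial with mean at least $4\cdot4^jNKh\ge8c\,4^j$. Chebyshev's inequality gives $\mathbb P(F_j^c)=O(4^{-j})$. ∎

## 7. Summary and final remarks

The consistency of $H(\mu_n^*)$ is decided by the entropy that the reference places inside the occupied cells. For targets of finite entropy and finite divergence, it is guaranteed for all designs exactly under (T). For targets of bounded density, it is guaranteed by (S), which is also necessary for regularly varying references and polynomially bounded cell sizes. We do not claim that (S) is necessary for irregular references. Nor do we know the best threshold for $1<q<2$ when the most favorable maximal partitions are used.

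If maximality is abandoned, there is a simple repair. Keep each $x\ge2$ with $v(x)\ge h_n$ as a singleton, and merge all other atoms with the atom $1$. The proof of Proposition 1 uses maximality only through the inclusion $A_n(x)\setminus\{x\}\subset\{v<h_n\}$ for $v(x)\ge h_n$, which still holds. Now $T_n\le g_n(1)\to0$. This variant is therefore strongly consistent at every $\mu\in\mathbb H(\mathbb X)$, for all $a_n,h_n\to0$.

## Appendix A. Proposition 2

Both appendices use the rule of Graham (1969): place atoms in decreasing order of mass, each into a currently least loaded bin. An atom $j$ fits into one of $m$ bins whenever their total free space is at least $m\,v(j)$.

**Proposition 2.** *If (T) fails, then for every $L$ there are an atom $y\ge L$, a number $h\le v(y)$, and a maximal $h$-partition whose cell $A\ni y$ satisfies $H(v(\cdot|A))\ge Lw(y)$.*

**Proof.** Since $H(v(\cdot|A))\ge\mathbb E_v[w|A]-w(y)$, it suffices to make $y$ and $\mathbb E_v[w|A]/w(y)$ arbitrarily large.

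*Case 1: for every $C$ there are infinitely many $x$ with $\bar v(Cw(x))\ge v(x)$.*

Take $C\ge7$ and such an $x$ with $v(x)\le1/8$. Put $t=Cw(x)$, and let $l$ be the last atom with $w(l)\le t$. Then $r(l+1)\ge v(x)$.

Let $y$ minimize $r(y)/\sqrt{v(y)}$ over $x\le y\le l$. Comparing $y$ with $x$ gives $\sqrt{v(y)}\ge r(y)\sqrt{v(x)}$, so $v(y)\ge v(x)^3$. Define
$$m=\Big\lceil\frac{r(y+1)}{v(y)}-\frac12\Big\rceil,\qquad h=\frac{r(y+1)}{m+1/2}.$$
As $r(y+1)\ge v(y)$, we have $m\ge1$, $\ m+\frac12<r(y)/v(y)$ and $v(y)/2\le h\le v(y)$.

Place the atoms $y+1,\dots,l$ into $m$ bins of capacity $h$. Just before $j$ is placed, the free space is $r(j)-h/2$. With $u=\sqrt{v(j)/v(y)}\le1$, the atom therefore fits provided
$$r(j)/v(y)\ge\tfrac12+mu^2.$$
If $mu<\frac12$, this follows from $r(j)\ge v(y)$. If $mu\ge\frac12$, the choice of $y$ gives $r(j)/v(y)\ge(m+\frac12)u$, and
$$(m+\tfrac12)u-\tfrac12-mu^2=(1-u)(mu-\tfrac12)\ge0.$$

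Now top up each bin with successive atoms beyond $l$ until its load reaches $h$. The total overshoot is at most $me^{-t}\le v(x)^{C-3}\le v(y)/8\le h/4$. Since $r(y+1)=mh+h/2$, the process ends and leaves a subset of $\{w>t\}$ of mass at least $h/4\ge v(y)/8$.

Join this subset to $y$ to form $A$, and keep $1,\dots,y-1$ as singletons. There are $y+m$ cells, so the partition is maximal by (3). Moreover $\mathbb E_v[w|A]\ge t/9\ge Cw(y)/27$.

*Case 2: there is $K\ge1$ with $\bar v(Kw(x))<v(x)$ for all large $x$.*

Take $C\ge3K^2$ large. As (T) fails, there is $x$ with $\eta(t)>t\,v(x)$, where $t=Cw(x)$. Since $v(x)<H(v)/(Cw(1))$, this $x$ is large when $C$ is.

Suppose first that some atom $z$ has $3w(x)\le w(z)\le3Kw(x)$. Then $\bar v(t)\le\bar v(Kw(z))<v(x)^3$. Consider the thresholds $v(x)-i\,v(x)^3$, $i=0,1,\dots$, that are at least $v(x)/2$. There are more than $2/v(x)$ of them. The maximal cardinality is monotone along them and is at most $2/v(x)$. So two consecutive thresholds $h'$ and $h=h'-v(x)^3$ have the same maximal cardinality.

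Take a maximal $h'$-partition and move all of $\{w>t\}$ into the cell of $x$. The result is a maximal $h$-partition. By (4), the new cell $A$ of $y=x$ has mass at most $3v(x)$. Hence $\mathbb E_v[w|A]>t/3=Cw(y)/3$.

If there is no such $z$, let $y\ge x$ be the last atom with $w(y)<3w(x)$. Then $r(y+1)\le\bar v(Kw(y))<v(y)$. For $h=v(y)$, the singletons $1,\dots,y-1$ and the cell $A=\{y,y+1,\dots\}$ form a maximal partition by (3). Since $v(A)<2v(x)$, we get $\mathbb E_v[w|A]>t/2\ge Cw(y)/6$. ∎

## Appendix B. Proposition 3

**Proposition 3.** *Let $v$ satisfy (8) and let $\kappa>0$. The following holds for all large $n$. Suppose $h\ge n^{-\kappa}$, $t\ge\sqrt n$ and $p=\eta(t)/t>h$. Let $S$ be a finite set of atoms congruent to $2$ modulo $4$, each of mass at most $h/6$, with $v(S)\le p/3$. Then there is a maximal $h$-partition in which every cell $A$ meeting $S$ has $H(v(\cdot|A))\ge t/36$.*

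**Proof.** Let $y$ be the number of atoms of mass at least $h$, and put
$$m=\lfloor r(y+1)/h\rfloor,\qquad c=r(y+1)/m,\qquad K=\lceil p/h\rceil\le2p/h.$$
Since $y\le n^\kappa$, (8) gives $r(y+1)\ge n^{-1/4}$, whereas $h<p\le H(v)/\sqrt n$. So for large $n$ we have $m\ge2K$ and $h\le c<2h$. Also $m\to\infty$ uniformly in $h$ and $t$.

Keep $1,\dots,y$ as singletons. We pack the other atoms into $m$ bins of capacity $c$.

*Preloading $K$ bins.* For $1\le i\le K$ let $B_i=\{x:w(x)>t,\ x\equiv4i\pmod{4K}\}$. On $\{w>t\}$ the sequences $v(x)$ and $v(x)w(x)$ are nonincreasing, and are bounded by $e^{-t}$ and $te^{-t}$. The sum of such a sequence over one residue class differs from the average over all classes by at most its first term. Using $\bar v(t)\le p$ and $e^{-t}=o(h)$, we obtain
$$v(B_i)\le\frac p{4K}+e^{-t}\le\frac h3,\qquad\sum_{x\in B_i}v(x)w(x)\ge\frac{tp}{4K}-te^{-t}\ge\frac{th}9.$$
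The greedy rule splits $S$ into $K$ parts of mass at most $v(S)/K+h/6\le h/2$. Put $B_i$ and the $i$-th part into bin $i$. Its load is then below $h$.

*Filling the bins.* Place the remaining atoms $j>y$ by the greedy rule. If $j\le m/2$, some bin is still empty and $v(j)<h$, so $j$ fits.

If $j>m/2$, the free space equals the mass not yet placed. This includes $j$ and all later odd atoms, so it is at least $r(j)/2$. By (8), $r(j)/2\ge2j\,v(j)\ge m\,v(j)$, and again $j$ fits.

All atoms are placed and their total mass is $mc$, so every bin has mass exactly $c$. The partition has $y+m$ cells and is maximal by (3). Finally, $\log(1/c)\le\kappa\log n\le t/2$, so each preloaded bin $A$ satisfies
$$H(v(\cdot|A))\ge\frac1c\sum_{x\in B_i}v(x)\big(w(x)-\log(1/c)\big)\ge\frac1{2h}\cdot\frac12\cdot\frac{th}9=\frac t{36}.\qquad∎$$
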